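# Minimax prediction of disturbed LTI systems: High-order observers whose loss does not grow with the order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LTI system is driven by a disturbance whose $(r+1)$-th derivative is bounded by $\epsilon$, and its output is measured with noise bounded by $\nu$. Knowing $r,\epsilon,\nu$, how well can its state be predicted $T$ time units ahead? This paper treats detectable plants whose disturbance channel is left-invertible and has no zeros on the imaginary axis, including multivariable and non-minimum-phase ones. The least worst-case error of all causal predictors, linear or not, is found up to a constant factor. High-order observers, together with filters of fixed order, attain it up to such a factor. The factor depends on the plant and on an upper bound for $T$, but not on $r$, $\epsilon$ or $\nu$. The observer poles are explicit: a Butterworth pattern, one fast pole and one slow pole. For stabilizable plants with an input delay and matched disturbances, the design also minimizes the closed-loop peak state up to a factor of the same kind. Kalman and repeated-pole tunings lose unbounded factors, even for an integrator.

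## 1. Introduction

This paper asks how accurately one can predict the state of the LTI system

$$\begin{aligned}\dot x(t)&=Ax(t)+B_uu(t-h)+B_\omega\omega(t),\\ y(t)&=C_xx(t)+D_\omega\omega(t)+v(t).\end{aligned}\tag{1}$$

With $0$ as the current time, the quantity to be predicted is

$$x(T)=e^{AT}x(0)+\int_0^Te^{A(T-t)}B_uu(t-h)\,dt+\int_0^Te^{A(T-t)}B_\omega\omega(t)\,dt.\tag{2}$$

Here $T\ge0$ is the horizon, $h\ge0$ the input delay, $x\in\mathbb R^n$ the state, $u$ a known input, $\omega\in\mathbb R^q$ an unknown disturbance, $y\in\mathbb R^p$ the measurement and $v$ a bounded noise.

Such predictions are the basis of delay compensation (Manitius and Olbrot, 1979; Artstein, 1982). The main difficulty is the last integral in (2). Léchappé et al. (2015) correct the disturbance-free prediction with its last observed error. Sanz et al. (2016) extrapolate a disturbance estimate. Castillo and Garcia (2021), the starting point of this paper, assume a bound on $\omega^{(r+1)}$. They estimate $x,\omega,\dots,\omega^{(r)}$ with one Luenberger observer of order $n+(r+1)q$ and insert the resulting Taylor polynomial in (2). Their model has no noise, and a pole-region constraint keeps their LMI-designed gain finite.

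These works bound the errors of particular schemes. They leave open what the best possible error is, and whether a high-order observer comes close to it. The dependence on $r$ is central. Raising $r$ is how such an observer exploits smoothness, but it can also amplify noise exponentially.

The closest optimality results concern differentiation, that is, integrator chains with $T=0$. There the least error is a Landau–Kolmogorov constant of the half-line, described implicitly by extremal splines (Schoenberg and Cavaretta, 1970; Shadrin, 2012; Akopyan et al., 2024). The analogue with $L^2$ bounds is explicit (Gabushin, 1969; Kalyabin, 2005). Seeber and Haimovich (2026) give tight lower bounds for causal differentiators and construct optimal exact differentiators of every order, which are necessarily nonlinear. High-gain observers achieve the optimal powers of the noise level, with order-dependent constants (Vasiljevic and Khalil, 2008).

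This paper shows that a high-order observer can be tuned so that its loss against the best causal predictor is bounded *independently of $r$*.

- For integrator chains, one explicit gain is optimal up to an absolute constant, for all derivatives and all horizons at once (Theorem 1).
- The main result (Theorem 2) covers every detectable plant whose disturbance channel is left-invertible and has no imaginary-axis zeros. It determines and attains the minimax prediction error, up to a constant that depends only on the plant and on a bound for $T$. In general the predictor includes filters of fixed order. Corollary 1 gives two cases in which the observer of Castillo and Garcia suffices as it stands.
- For stabilizable plants with matched disturbances, the same error is, up to such a constant, the least peak state that any controller can guarantee under an input delay (Theorem 3).

Section 2 gives the setting, Section 3 treats integrator chains and Section 4 general plants. Section 5 compares tunings and Section 6 concludes. Two technical lemmas are proved in the appendices.

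## 2. Preliminaries

**Assumption 1.** For a known integer $r\ge0$ and known $\epsilon,\nu>0$, the derivative $\omega^{(r)}$ is locally absolutely continuous, $\|\omega^{(r+1)}\|\le\epsilon$ almost everywhere, and $v$ is Borel measurable with $\|v(t)\|\le\nu$ for all $t$.

**Assumption 2.** $B_\omega\ne0$, the pair $(A,C_x)$ is detectable, and

$$\operatorname{rank}\begin{bmatrix}A-sI&B_\omega\\ C_x&D_\omega\end{bmatrix}=n+q\qquad\text{whenever }\operatorname{Re}s=0.$$

Assumption 1 puts no bound on $\omega$ itself. Detectability and the rank condition at $s=0$ follow from the observability assumption of Castillo and Garcia (2021). Unstable poles and right half-plane zeros are allowed.

The known input can be removed by superposition, so errors are defined with $u=0$.

**Definition 1.** A solution of (1) on $\mathbb R$ with $u=0$ is *admissible* if it satisfies Assumption 1 and $x$ grows at most polynomially as $t\to-\infty$. It is *silent* if also $y(t)=0$ for $t\le0$.

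A *predictor* is any map from $y|_{(-\infty,0]}$ to $\hat x\in\mathbb R^n$. Its *error* is the supremum of $\|x(T)-\hat x\|$ over admissible solutions. Let $E(T)$ be the infimum of the errors of all predictors, and $S(T)$ the supremum of $\|x(T)\|$ over silent solutions. For $c\in\mathbb R^n$, define $E_c(T)$ and $S_c(T)$ in the same way for the scalar $c^\top x(T)$.

A silent solution and its negative produce the same data, which is the usual lower-bound argument of optimal recovery (Micchelli and Rivlin, 1977). A delayed silent solution is also silent. Hence

$$|c^\top x(t)|\le S_c(T)\le E_c(T)\qquad\text{for every silent solution and all }t\le T,\tag{3}$$

and likewise for the whole state.

Observers are taken in steady state. Starting them at a finite time adds an exponentially decaying transient.

A rational function without imaginary-axis poles acts on signals of polynomial growth. Its polynomial part differentiates, its stable part is a causal convolution, and its antistable part is an anticausal convolution. This action respects products. The one-sided Laplace transform is $\mathcal Lf(s)=\int_0^\infty e^{-st}f(t)\,dt$.

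The notation $a\lesssim b$, or $a=O(b)$, means $|a|\le Cb$, and $\asymp$ means that both inequalities hold. In Section 4, $C$ may depend on the plant, on $c$ and on a bound $T_0\ge T$. Elsewhere it is absolute unless stated otherwise. It never depends on $r,\epsilon,\nu$.

## 3. A solution for a chain of integrators

Let $f$ be a scalar signal with $|f^{(N)}|\le\epsilon$, measured as $y=f+v$ with $|v|\le\nu$. Put

$$\lambda=(\epsilon/\nu)^{1/N},\qquad \alpha=N^{-1/3},\qquad M=N-2.$$

For $M\ge1$, let $b(s)=\sum_j b_js^j$ be the Butterworth polynomial of degree $M$, that is, the monic Hurwitz solution of $b(s)b(-s)=1+(-1)^Ms^{2M}$. For $M=0$, let $b=1$. Define

$$\Delta(s)=(s+N)(s+N^{-1/3})\,b(s)=\sum_{k=0}^Nl_ks^{N-k},\tag{4}$$

with $\Delta(s)=s+1$ if $N=1$. The observer and its prediction are

$$\dot\eta_k=\eta_{k+1}+l_{k+1}\lambda^{k+1}\iota\quad(0\le k<N),\qquad \hat f(t)=\sum_{k<N}\eta_k(0)\frac{t^k}{k!},\tag{5}$$

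where $\iota=y-\eta_0$ and $\eta_N=0$.

To describe the error, define

$$W(s)=\frac1s\sqrt{\frac{s+\alpha}{s+N}},\qquad Y(s)=\frac{\Delta(s)W(s)}{s^N},$$

$$\sigma_k=\frac{l_{k+1}}{l_k},\qquad \kappa_k=l_{k+1}W(\sigma_k)=l_k\sqrt{\frac{\sigma_k+\alpha}{\sigma_k+N}}\quad(k<N),\qquad\kappa_N=1,$$

and

$$\mathcal E(t)=\nu\sum_{k=0}^N\kappa_k\frac{(\lambda t)^k}{k!}.\tag{6}$$

For $j<0$, the symbol $\mathcal E^{(j)}$ denotes the $|j|$-fold integral from $0$.

Rescaling time and amplitude reduces the problem to $\epsilon=\nu=\lambda=1$. The errors $e_k=f^{(k)}-\eta_k$, $k<N$, then satisfy

$$\dot e_k=e_{k+1}-l_{k+1}\iota+w_{k+1},\qquad \iota=e_0+w_0,\qquad e_N=0,\tag{7}$$

with $w_0=v$, $w_N=f^{(N)}$ and all other $w_\mu=0$. The other inputs will be needed in Section 4.1.

**Lemma 1.** *In steady state, (7) has the following properties.*

*(a) For bounded inputs, $|e_k|\lesssim\kappa_k\sum_{\mu=0}^N\sup|w_\mu|$.*

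*(b) If $|w_0|,|w_N|\le1$ and the other inputs vanish, then $|\mathcal L\iota(s)|\lesssim|W(s)|$ in each sector $|\arg s|\le\theta<\pi/2$. The constant depends only on $\theta$.*

*Proof.* See Appendix B. ∎

The next lemma provides one signal that hides in the noise and is as large as Lemma 1 permits.

**Lemma 2.** *Let $y_*$ vanish for $t\le0$ and have Laplace transform $Y$. There is a function $f_*$ on $\mathbb R$ such that*

$$|f_*^{(N)}|\lesssim1,\qquad|f_*-y_*|\lesssim1,\qquad f_*^{(k)}(0)\ge c_0\kappa_k\quad(0\le k<N),$$

*with an absolute constant $c_0>0$.*

*Proof.* See Appendix C. ∎

Let $f_{**}$ equal $f_*$ for $t\le0$, continued with $N$-th derivative $1$ for $t>0$.

**Theorem 1.** *For all $N\ge1$, $0\le k<N$, $T\ge0$ and $\epsilon,\nu>0$, the observer (5) satisfies*

$$|f^{(k)}(T)-\hat f^{(k)}(T)|\lesssim\mathcal E^{(k)}(T).$$

*Every predictor of $f^{(k)}(T)$ has worst-case error $\gtrsim\mathcal E^{(k)}(T)$. Both constants are absolute.*

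*Proof.* The upper bound follows from Lemma 1(a) and Taylor's formula, since $\nu\lambda^N=\epsilon$.

For a small absolute $\delta>0$, the signal $\delta\nu f_{**}(\lambda t)$ has $N$-th derivative bounded by $\epsilon$. It is bounded by $\nu$ for $t\le0$, so the noise can cancel it there. Its $k$-th derivative at $T$ is $\gtrsim\mathcal E^{(k)}(T)$, and the argument for (3) applies. ∎

## 4. A high-order observer for predicting $x(T)$

The construction reduces the plant to $q$ chains by means of filters that do not depend on $r,\epsilon,\nu$.

Choose $L_0$ such that $A_0=A-L_0C_x$ is Hurwitz, and run

$$\dot x_0=Ax_0+B_uu(t-h)+L_0y_0,\qquad y_0=y-C_xx_0.$$

For any input $u$,

$$x-x_0=X\omega+X_vv,\qquad y_0=G\omega+G_vv,\tag{8}$$

where

$$\begin{aligned}X&=(sI-A_0)^{-1}(B_\omega-L_0D_\omega),& G&=C_xX+D_\omega,\\ X_v&=-(sI-A_0)^{-1}L_0,& G_v&=I+C_xX_v.\end{aligned}$$

The proper stable rational functions form a principal ideal domain $\mathbf S$, so matrices over $\mathbf S$ have a Smith form (Vidyasagar, 1985):

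$$G=U\begin{bmatrix}\operatorname{diag}(g_1,\dots,g_q)\\0\end{bmatrix}V,$$

where $U^{\pm1}$ and $V^{\pm1}$ have entries in $\mathbf S$. By Assumption 2, no $g_i$ vanishes on the imaginary axis. Let $\rho_i\ge0$ be its relative degree. Write $U_i$ for the $i$-th column of $U$, and $\Xi_i$ for the $i$-th column of $V^{-1}$ divided by $g_i$. Define

$$f_i=g_i\,(V\omega)_i,\qquad\tilde y_i=(U^{-1}y_0)_i,\qquad N_i=r+1+\rho_i.$$

Then $\omega=\sum_i\Xi_if_i$ and $G\Xi_i=U_i$. Since $s^{\rho_i}g_iV$ and $U^{-1}G_v$ are proper and stable,

$$|f_i^{(N_i)}|\lesssim\epsilon,\qquad|\tilde y_i-f_i|\lesssim\nu.\tag{9}$$

Run the observer (5) on $\tilde y_i$, with $N=N_i$ and $\lambda_i=(\epsilon/\nu)^{1/N_i}$. Let $\hat f_i(t)$ be its prediction for $t\ge0$, and put $\hat f_i(t)=\tilde y_i(t)$ for $t<0$. Introduce the operators

$$(\mathcal K_if)(t)=(X\Xi_if)(t)+\int_0^te^{A(t-t')}L_0\,(U_if)(t')\,dt',\qquad t\ge0,$$

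with derivatives taken from the right. The predictor is

$$\hat x(T)=e^{AT}x_0(0)+\int_0^Te^{A(T-t)}B_uu(t-h)\,dt+\sum_{i=1}^q(\mathcal K_i\hat f_i)(T).\tag{10}$$

The past of $\tilde y_i$ enters $\mathcal K_i$ only through the stable parts of $X\Xi_i$ and $U_i$. So, apart from the input integral, (10) is a linear read-out of a stable filter with $(r+1)q+n_0$ states, where $n_0$ depends only on the plant. The filter dynamics do not depend on $T$.

Now fix $c\in\mathbb R^n$ and put

$$R_i=c^\top X\Xi_i,\qquad P_i=c^\top(sI-A)^{-1}B_\omega\Xi_i.$$

Let $d_i$ be the numerator degree of $P_i$ minus its denominator degree. Let $\mathcal E_i$ be (6) for channel $i$, and let $Y_i(s)=(\nu/\lambda_i)Y(s/\lambda_i)$, with $Y$ formed for $N=N_i$. Define

$$\mathcal P_i=\sum_{j=\min(d_i,0)}^{d_i}\mathcal E_i^{(j)}(T),\qquad \mathcal Z_i=\sum_{\zeta}\ \sum_{0\le j<m(\zeta)}|Y_i^{(j)}(\zeta)|.$$

Here $\zeta$ runs over the right half-plane poles of $R_i$, with multiplicities $m(\zeta)$, and $\mathcal P_i=0$ if $P_i=0$. These poles are invariant zeros of the plant. Thus $\mathcal P_i$ is the cost of extrapolation and $\mathcal Z_i$ is the cost of non-minimum-phase zeros. Finally, put

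$$\mathcal M_c(T)=\nu+\sum_{i=1}^q(\mathcal P_i+\mathcal Z_i).$$

**Theorem 2.** *Let Assumptions 1–2 hold and fix $T_0>0$. The following statements hold for all $r\ge0$, $\epsilon,\nu>0$ and $0\le T\le T_0$, with constants that depend only on the plant, $T_0$ and $c$.*

*(a) For each $c$, the predictor (10), which does not depend on $c$, satisfies*

$$|c^\top(x(T)-\hat x(T))|\lesssim\mathcal M_c(T)\lesssim S_c(T)+\nu.$$

*Hence $E_c(T)+\nu\asymp\mathcal M_c(T)$.*

*(b) For the whole state,*

$$\|x(T)-\hat x(T)\|\lesssim S(T)\le E(T).$$

*Moreover $E(T)\asymp\sum_c\mathcal M_c(T)$, where $c$ runs over the coordinate vectors.*

*(c) If $\nu\le\epsilon$ and $c^\top(sI-A)^{-1}B_\omega\not\equiv0$, then $\nu\lesssim S_c(T)$, so (10) is also optimal up to a constant for $c^\top x(T)$ alone.*

*Proof.* **Step 1: a decomposition.** For a rational function $P$, let $P^{[0]}$ be its action on $[0,\infty)$. The polynomial part differentiates, and the strictly proper part is convolution over $[0,t]$ with its causal impulse response.

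The identity $(sI-A)X=B_\omega-L_0G$ gives

$$P_i=R_i+c^\top(sI-A)^{-1}L_0U_i.\tag{11}$$

Suppose that $|f|\lesssim\nu$ for $t<0$. The past of $f$ then contributes $O(\nu)$ to each stable convolution. In each anticausal convolution, write $\int_t^\infty=\int_0^\infty-\int_0^t$. With (11), this gives on $[0,T_0]$

$$c^\top(\mathcal K_if)(t)=(P_i^{[0]}f)(t)-\sum_\zeta\operatorname*{Res}_{s=\zeta}\big[R_i(s)e^{st}\mathcal Lf(s)\big]+O(\nu).\tag{12}$$

**Step 2: the upper bound.** By (8) and (10),

$$x(T)-\hat x(T)=\sum_i\mathcal K_i(f_i-\hat f_i)(T)+O(\nu).$$

Apply (12) to $f_i-\hat f_i$. By (9) and Theorem 1, the first term is $O(\mathcal P_i)$. When $d_i<0$, this uses that the impulse response of $P_i$ is $O(t^{|d_i|-1})$.

For the residues, let the observer continue to run for $t>0$. Integrating (5) gives

$$\mathcal L(\tilde y_i-\hat f_i)(s)=\frac{\Delta(s/\lambda_i)}{(s/\lambda_i)^{N_i}}\,\mathcal L\iota(s).$$

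By Lemma 1(b) and (9), $\mathcal L(f_i-\hat f_i)=\Theta_1Y_i+\nu\Theta_2$, where $\Theta_1,\Theta_2$ are holomorphic and $O(1)$ on a fixed disc around each $\zeta$. By Cauchy's estimates and Leibniz's rule, the residues are $O(\mathcal Z_i+\nu)$.

**Step 3: silent solutions.** Fix $i$, and let $f$ be either $\nu f_*(\lambda_it)$ or $\nu f_{**}(\lambda_it)$. Let $a_0$ be the monic factor of $\det(sI-A)$ formed by all its imaginary-axis roots. Put

$$H=\frac{s^{\rho_i}a_0(s)}{(s+1)^{\rho_i+\deg a_0}},\qquad\omega=\Xi_iHf,\qquad v=-G_v^{-1}U_iH\,(f\mathbf 1_{t\le0}).$$

Since $G_v^{-1}=I+C_x(sI-A)^{-1}L_0$, the function $G_v^{-1}U_iH$ is proper and has no imaginary-axis poles. The same holds for $\Xi_iHs^{-\rho_i}$. Hence $\|v\|\lesssim\nu$ and $\|\omega^{(r+1)}\|\lesssim\epsilon$.

For $t\le0$, put $x=X\omega+X_vv$. Its output is

$$y=G\omega+G_vv=U_iH(f\mathbf 1_{t>0})=0.$$

It also satisfies $\dot x=Ax+B_\omega\omega-L_0y$, so it solves (1). Continue it by (1) for $t>0$. A fixed multiple of this solution is silent. With $\Sigma=S_c(T)+\nu$, (3) gives

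$$|c^\top x(t)|\lesssim\Sigma\quad(t\le T),\qquad\text{hence}\qquad|(R_iHf)(t)|\lesssim\Sigma\quad(t\le0).\tag{13}$$

**Step 4: the zeros.** Let $R'$ be a rational function, possibly complex, without imaginary-axis poles. Suppose that each of its poles in the right half-plane or at infinity is a pole of $R_i$ of at least the same order. We claim that

$$|(R'f)(0)|\lesssim\Sigma.\tag{14}$$

The function $H$ has no zeros in the open right half-plane or at infinity. Write $R_iH=F_1/F_2$ with $J_1F_1+J_2F_2=1$, all four functions lying in $\mathbf S$. Then $F_2R'$ is proper and stable, and

$$R'=(F_2R'J_1)\,R_iH+F_2R'J_2.$$

Both coefficients are causal and stable. So (14) follows from (13) and from $|f|\lesssim\nu$ on $t\le0$.

Taking $R'=(\zeta-s)^{-j-1}$ gives, for both choices of $f$,

$$|(\mathcal Lf)^{(j)}(\zeta)|\lesssim\Sigma\qquad(0\le j<m(\zeta)).\tag{15}$$

For $f=\nu f_*(\lambda_it)$, Lemma 2 gives $\mathcal Lf=Y_i+O(\nu)$ near $\zeta$. Therefore $\mathcal Z_i\lesssim\Sigma$.

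**Step 5: the horizon.** Suppose $P_i\ne0$ and take $f=\nu f_{**}(\lambda_it)$. Along the solution of Step 3 we have $x_0(0)=0$ and $f_i=Hf$, and the other channels vanish. So $x=\mathcal K_i(Hf)+O(\nu)$ on $[0,T]$.

Use (12) with $R_iH$ and $P_iH$ in place of $R_i$ and $P_i$. By (13) and (15),

$$|(P_iH)^{[0]}f|\lesssim\Sigma\qquad\text{on }[0,T].$$

If $d_i\ge1$, then $R_i$ has a pole of order $d_i$ at infinity, by (11). So (14) with $R'=s^j$ gives $|f^{(j)}(0)|\lesssim\Sigma$ for $0\le j<d_i$.

Let $g=f^{(d_i)}$, read as an iterated integral from $0$ if $d_i<0$. In every case,

$$(P_iH)^{[0]}f(t)=\beta g(t)+\int_0^tk(t-t')g(t')\,dt'+O(\Sigma),$$

with a fixed $\beta\ne0$ and a fixed continuous kernel $k$. Gronwall's inequality gives $|g|\lesssim\Sigma$ on $[0,T]$. Hence $|f^{(j)}(T)|\lesssim\Sigma$ for $\min(d_i,0)\le j\le d_i$. By Lemma 2, $f^{(j)}(T)\gtrsim\mathcal E_i^{(j)}(T)$. Thus $\mathcal P_i\lesssim\Sigma$, which proves (a).

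**Step 6: the additive $\nu$.** The kernel of $[A\ \ B_\omega]$ has dimension at least $q$, while $\dim\ker B_\omega<q$. So (1) has a constant solution with $x\ne0$. Scaling it until the noise can cancel its output gives $S(T)\gtrsim\nu$. Together with (a), this proves (b).

For (c), fix a frequency in $(0,1)$ that is not an eigenfrequency of $A$ and at which $c^\top(sI-A)^{-1}B_\omega\ne0$. Take a sinusoidal solution at this frequency that excites $c^\top x$. If its amplitude is a small fixed multiple of $\nu\le\epsilon$, it is admissible for every $r$ and the noise can cancel its output. Then (3) gives $S_c(T)\gtrsim\nu$. ∎

### 4.1. A design without auxiliary filters

**Corollary 1.** *Let Assumptions 1–2 hold, with $D_\omega=0$ and $\nu\le\epsilon$. Suppose that either*

*(i) $p=q=1$, $(A,C_x)$ is observable and all invariant zeros have negative real part; or*

*(ii) $C_x=I$.*

*Then the Luenberger observer of order $n+(r+1)q$ of Castillo and Garcia (2021) has a gain for which their prediction has error $\lesssim E(T)$ for all $T\le T_0$. The constant does not depend on $r,\epsilon,\nu$.*

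*Proof.* In case (i), let $\rho$ be the relative degree. Choose $L_1$ so that the eigenvalues of $A-L_1C_x$ are the $n-\rho$ invariant zeros together with $\rho$ eigenvalues at $0$. Output injection preserves the numerator, so the transfer function becomes a multiple of $s^{-\rho}$. By observability, the system then splits into a Hurwitz block that $\omega$ does not reach and a chain of $\rho$ integrators.

In case (ii), take coordinates in which $B_\omega=[0\ \ I_q]^\top$, and choose $L_1$ so that $A-L_1C_x=\operatorname{diag}(-I,0)$. This gives the same splitting, with $q$ chains and $\rho=1$. In both cases every $\rho_i$ equals $\rho$.

Append the disturbance derivatives to each chain, so that $N=\rho+r+1$. Use the gain $L_1$ plus, on each chain, the gain (5) acting on the corresponding normalized output error. The error of the Hurwitz block is $O(\nu)$. Each chain error obeys the rescaled form of (7), with $w_0,\dots,w_\rho=O(\nu)$, $|w_N|\le\epsilon$ and no other inputs. Since $\lambda\ge1$, Lemma 1(a) gives

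$$|e_k|\lesssim\kappa_k\lambda^k\sum_\mu\lambda^{-\mu}\sup|w_\mu|\lesssim\nu\kappa_k\lambda^k.$$

The estimated Taylor polynomial of $\omega$ therefore has error $O(\mathcal E^{(\rho)}(t))$. By (2), the prediction error is $\lesssim\nu+\sum_{j=0}^{\rho-1}\mathcal E^{(j)}(T)$.

Choose a coordinate vector $c$ with $c^\top B_\omega\ne0$. Some $d_i$ equals $\rho-1$, so this bound is at most $\mathcal M_c(T)\lesssim E(T)$. ∎

### 4.2. Delay compensation

The prediction error also determines how well a delayed input can reject the disturbance. Control effort is not penalized here.

**Theorem 3.** *Let Assumptions 1–2 hold. Let $(A,B_u)$ be stabilizable, $\operatorname{im}B_\omega\subset\operatorname{im}B_u$ and $h\le T_0$. No causal output-feedback controller with a well-defined closed loop, linear or not, guarantees a bound on $\|x\|$ smaller than $S(h)$. A stabilizing linear controller based on (10) guarantees, in steady state,*

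$$\sup_t\|x(t)\|\lesssim S(h)\asymp E(h),$$

*with constants independent of $r,\epsilon,\nu$.*

*Proof.* Add a silent solution, with either sign, to an undisturbed closed-loop solution. The measurements up to time $0$ do not change, so neither do the controls that act up to time $h$. For one of the two signs, $\|x(h)\|$ is at least that of the silent solution. This proves the lower bound.

Append the state $\dot\chi=-\chi+B_\omega\omega$ to the plant. Assumption 2 is preserved. On silent solutions $\chi=(s+1)^{-1}(sI-A)x$, so $\|\chi(h)\|\lesssim S(h)$ by (3). Theorem 2(b) therefore provides predictions $\hat x(t)$ and $\hat\chi(t)$, made at time $t-h$, with errors $O(S(h))$ for any input.

The prediction $\hat\chi$ is a read-out of filter states and contains no input integral. So its derivative is also available at time $t-h$. Choose $K$ with $A-B_uK$ Hurwitz, let $B_u^+$ be the pseudoinverse, and set

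$$u(t-h)=-K\hat x(t)-B_u^+\big(\dot{\hat\chi}(t)+\hat\chi(t)\big).$$

Since $B_uB_u^+B_\omega=B_\omega$,

$$x=(sI-A+B_uK)^{-1}B_u\big[K(x-\hat x)+(s+1)B_u^+(\chi-\hat\chi)\big].$$

The two filters acting on the errors are fixed, proper and stable, which gives the bound. If $\omega=0$ and $v=0$, the prediction errors decay exponentially, and hence so do all closed-loop signals. ∎

**Remark 1.** Uniformity in $r$ allows the order to be matched to the sensor. Suppose that Assumption 2 holds, the plant has no right half-plane zeros, and $\|\omega^{(r+1)}\|\le a\Omega^{r+1}$ for every $r$, as for bounded band-limited disturbances.

Take $r+1=\lceil\log(a/\nu)\rceil$, so that $\lambda_i\le\max(1,e\Omega)$. The moduli of the roots of $\Delta$ sum to at most $2N$, so $\kappa_k\le l_k\le(2N)^k/k!$. Hence, for $j\ge0$,

$$\mathcal E^{(j)}(T)\le\nu(2N\lambda)^j\exp\big(2\sqrt{2N\lambda T}\big).$$

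For fixed $a,\Omega$ and $\nu\to0$, the prediction error is therefore at most $\nu\exp\big(O(\sqrt{\log(1/\nu)})\big)=\nu^{1-o(1)}$. Under the hypotheses of Theorem 3, the same bound holds for the closed-loop state, for any fixed delay.

## 5. Comparisons

Consider the integrator $\dot x=\omega$, $y=x+v$. This is the chain of Section 3 with $f=x$ and $N=r+2$. Define the *loss* of a tuning as the supremum, over $T\le1$ and $\epsilon,\nu>0$, of its error divided by $E(T)$. Table 1 compares (4) with the two standard tunings, whose bandwidth $\mu$ may be optimized for each $T,\epsilon,\nu$.

| Tuning | Observer poles | Loss |
|---|---|---|
| Repeated pole (Gao, 2003) | all at $-\mu$ | $\gtrsim1.1^N$ |
| Kalman–Bucy, with $\omega^{(r+1)}$ and $v$ modelled as white | Butterworth of degree $N$ and radius $\mu$ | $\gtrsim\sqrt N$ |
| This paper | $\lambda$ times the roots of (4) | $\lesssim1$ |

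*Table 1. Loss against the best causal predictor.*

**Proposition 1.** *The bounds in Table 1 hold for every $N\ge2$.*

*Proof.* The last row is Theorem 1. For the other rows, rescale to $\epsilon=\nu=1$, after which every horizon is allowed.

*Repeated pole.* Take $T=k=\lfloor N/2\rfloor$.

- If $\mu\le1$, use $f^{(N)}\equiv1$ and $v=0$. Then $e_j=\binom Nj\mu^{j-N}>0$ for every $j<N$.
- If $\mu\ge1$, use $f=0$ and $v=e^{N\mu t}$ for $t\le0$. Then $\iota(0)\ge1/e$, so $\eta_j(0)\ge\binom N{j+1}\mu^j/(eN)$.

In both cases the term $j=k$ alone makes the prediction error $\gtrsim2^Ne^T/N^2$.

On the other hand, $E(T)\lesssim\mathcal E(T)\le\Delta(1)e^T$. The number $b(1)$ is the product of the distances from $1$ to the roots of $b$. Their mean tends to $4\sqrt2/\pi<1.81$. By the inequality of arithmetic and geometric means, $\Delta(1)\lesssim N\,1.81^N$. Since $2/1.81>1.1$, the first row follows.

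*Kalman–Bucy.* Take $T=0$, where $E(0)\le1$. It suffices to treat large $N$. The noise filter is $1-s^N/\tilde b(s)$, with $\tilde b$ the Butterworth polynomial of degree $N$, up to a time scaling that preserves its peak gain.

Multiply the frequency response of $s^N/\tilde b(s)$ by a fixed smooth bump supported in $[2,3]$. The resulting impulse response has $L^2$ norm $\asymp1$. By (A.4) and van der Corput's lemma, its supremum is $O(N^{-1/2})$. Its $L^1$ norm is therefore $\gtrsim\sqrt N$. That norm is also at most a constant times one plus the peak gain of the noise filter, which gives the second row. ∎

The example of Castillo and Garcia (2021) has a measured state, a matched disturbance and $r=3$. Theorem 3 applies to it, as does Corollary 1(ii) when $\nu\le\epsilon$. The design polynomial is

$$\Delta(s)=(s+5)(s+5^{-1/3})(s+1)(s^2+s+1),\qquad\lambda=(\epsilon/\nu)^{1/5}.$$

## 6. Conclusions

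Under Assumptions 1–2 and on bounded horizons, no nonlinear or infinite-dimensional predictor improves on the observer-based predictor (10) by more than a constant factor. That factor is independent of the smoothness order and of the disturbance and noise bounds. The same holds for the rejection of matched disturbances through a delayed input in stabilizable plants.

The constants have not been evaluated, so no numerical advantage at small $r$ is claimed. The design requires $r$ and the ratio $\epsilon/\nu$. Imaginary-axis zeros are not covered, nor are unbounded horizons for plants other than integrator chains.

## Appendix A. Auxiliary facts

Throughout the appendices, $N$ exceeds a sufficiently large absolute constant unless stated otherwise. For a function $g$ of the frequency $\xi$, let $\|g\|_1$ be the $L^1$ norm of its inverse Fourier transform. This is the peak gain of the corresponding filter. Two classical inequalities are used.

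- **Carlson–Beurling.** For every real $t_0$,
$$\|g\|_1\lesssim\|g\|_{L^2}^{1/2}\,\|(e^{\mathrm it_0\xi}g)'\|_{L^2}^{1/2}.$$
See Brenner et al. (1975), also for its use on dyadic frequency blocks.
- **Van der Corput** (Stein, 1993, Chapter VIII). Suppose that on an interval either $|\Phi''|\ge\Lambda^2$, or $\Phi'$ is monotone and $|\Phi'|\ge\Lambda$. Then
$$\Big|\int ge^{\mathrm i\Phi}\Big|\lesssim\Lambda^{-1}\Big(\sup|g|+\int|g'|\Big).$$

Put $\gamma=\pi/(2M)$. The roots of $b$ are $-e^{\mathrm i(M+1-2j)\gamma}$, $1\le j\le M$. Write $b(\mathrm i\xi)=\sqrt{1+\xi^{2M}}\,e^{\mathrm i\varphi(\xi)}$ with $\varphi(0)=0$, and let $\tau=\varphi'$. The classical Butterworth formulas (Weinberg, 1962) are

$$b_j=b_{M-j},\qquad\frac{b_{j+1}}{b_j}=\frac{\cos j\gamma}{\sin(j+1)\gamma},\qquad\tau(\xi)=\frac1{1+\xi^{2M}}\sum_{j=0}^{M-1}\frac{\xi^{2j}}{\sin(2j+1)\gamma}.\tag{A.1}$$

**Coefficients.** The ratios $b_{j+1}/b_j\asymp(M-j)/(j+1)$ decrease, so $(b_j)$ is log-concave. Multiplication by a linear factor with positive coefficients preserves log-concavity, so $\sigma_k$ is nonincreasing. With $b_j=0$ outside $0\le j\le M$,

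$$l_k=b_k+(N+\alpha)b_{k-1}+N\alpha b_{k-2}.$$

For $2\le k\le N-3$, this places $\sigma_k$ between $b_{k+1}/b_k$ and $b_{k-1}/b_{k-2}$. Also $\sigma_0=b_1+N+\alpha$ and $1/\sigma_{N-1}=b_1+1/N+1/\alpha$. Hence

$$\sigma_k\asymp\frac{N-k}{k+1},\qquad\sigma_k\le2N.\tag{A.2}$$

**Phase.** The coefficients of the sum in (A.1) are symmetric under $j\mapsto M-1-j$. They are $\asymp M/(j+1)$ for $j\le(M-1)/2$. It follows that

$$\begin{gathered}\tau(1/\xi)=\xi^2\tau(\xi),\qquad|\tau(\xi)-\tau(0)|\lesssim M\xi^2\quad(|\xi|\le\tfrac12),\\ M\lesssim\tau(\xi)\lesssim M\log\frac2{1-|\xi|}\quad(|\xi|<1).\end{gathered}\tag{A.3}$$

Let $\xi_0=1-M^{-1/2}$. On $(0,\xi_0]$, the derivative of the sum in (A.1) is $\gtrsim M\xi$. Differentiating the prefactor contributes at most $2M^3\xi^{2M-1}$, which is negligible in comparison. Together with the first identity in (A.3), this gives

$$\tau'(\xi)\ge c_1M\xi\quad(0<\xi\le\xi_0),\qquad\tau'(\xi)\le-c_1M\xi^{-3}\quad(\xi\ge1/\xi_0),\tag{A.4}$$

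with an absolute $c_1>0$.

## Appendix B. Proof of Lemma 1

For bounded $N$, the lemma holds because $\Delta$ is Hurwitz and $|W(s)|\asymp1/|s|$ in the right half-plane. For large $N$ it rests on the following estimate, which is the reason for the two real poles in (4).

**Lemma 3.** *Let $0<\sigma\le2N$, and let $m\in C^1(\mathbb R)$ satisfy $|m|\le(\sigma+|\xi|)^{-1}$ and $|m'|\le(\sigma+|\xi|)^{-2}$. Then*

$$\Big\|m(\xi)\frac{\xi^j}{\Delta(\mathrm i\xi)}\Big\|_1\lesssim W(\sigma)\qquad(0\le j\le N).$$

*Proof.* Let $d_0$ be the largest power of $2$ not exceeding $\min(\sigma,\alpha)$. A smooth dyadic partition splits the function into pieces $g_d$, $d=d_0,2d_0,\dots$. The first is supported in $|\xi|\le2d_0$ and the others in $d/2\le|\xi|\le2d$. We have

$$\frac{|\xi|^j}{|\Delta(\mathrm i\xi)|}\lesssim a(|\xi|),\qquad a(d)=\frac{(1+d)^2}{(d+\alpha)(d+N)}.\tag{B.1}$$

So $|g_d|\lesssim a(d)/(\sigma+d)$.

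The derivative of $\xi^j(1+\xi^{2M})^{-1/2}$ is $O(1)$ for $|\xi|\le\frac12$, $O(|\xi|)$ for $|\xi|\ge2$, and $O(N)$ in between. Put $t_d=\tau(0)$ for $d\le1$ and $t_d=0$ otherwise. Then

$$|(e^{\mathrm it_d\xi}g_d)'|\lesssim\frac{a(d)}{\sigma+d}\Big(\frac1d+|\tau-t_d|+N\mathbf 1_{1/2\le|\xi|\le2}\Big).$$

By (A.3), the root mean square of the bracket over the block is $\lesssim D(d)^2/d$, where

$$D(d)^2=1+N\min(d^3,1/d).$$

Carlson–Beurling gives $\|g_d\|_1\lesssim a(d)D(d)/(\sigma+d)$. Checking the ranges $d\le\alpha$, $\alpha\le d\le1$, $1\le d\le N$ and $d\ge N$ shows that

$$a(d)D(d)\asymp\sqrt{\frac{d+\alpha}{d+N}}=d\,W(d).\tag{B.2}$$

The function $\sqrt d\,W(d)$ decreases, so the pieces with $d\ge\sigma/2$ contribute $O(W(\sigma))$. Pieces with $d<\sigma/2$ occur only if $\sigma>\alpha$. For them $dW(d)\asymp\sqrt{d/N}$, so they contribute $\lesssim(N\sigma)^{-1/2}\asymp W(\sigma)$. ∎

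**Proof of (a).** Fix $k$ and write $\sigma=\sigma_k$. Put

$$P(s)=\sum_{j\le k}l_js^{k-j},\qquad Q(s)=\sum_{j>k}l_js^{k-j},\qquad J=P+Q=s^{k-N}\Delta.$$

Solving (7) recursively shows that the transfer function from $w_\mu$ to $e_k$ is

$$G_{k\mu}=\frac{s^{N-\mu}P}{\Delta}-\mathbf 1_{\mu\le k}\,s^{k-\mu}.$$

If $a_0\ge a_1\ge\dots\ge0$ and $|z|\le1$, Abel summation gives $|\sum a_jz^j|\le2a_0/|1-z|$. The sequence $l_j\sigma^{k-j}$ is unimodal, with maximum $l_k$ at $j=k$ and $j=k+1$. So, in the region $\mathcal D=\{|\arg s|\ge\pi/4\}$,

$$|P(s)|\lesssim l_k\quad(|s|\le\sigma),\qquad|Q(s)|\lesssim l_{k+1}/|s|\quad(|s|\ge\sigma).\tag{B.3}$$

The first bound also holds on the whole disc $|s|\le\sigma/2$.

We next make the two ranges in (B.3) overlap. Let $K=\min(k+1,N-k)$. By (A.2), there is an absolute $c_2$ such that $l_j\sigma^{k-j}$ falls by at least a factor $2$ per step once $|j-k|\ge c_2K$. Therefore, if $e^{2\delta}\le3/2$ and $|\log(x/\sigma)|\le2\delta$,

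$$J(x)\lesssim Ke^{2\delta c_2K}l_k.$$

At least $M/4$ of the quadratic factors $s^2+2\beta s+1$ of $b$ have $\beta\ge1/2$. For $s\in\mathcal D$ with $|s|=x$, the modulus of such a factor is at most $1-\min(x,1/x)/48$ times its value at $x$. For $x\le1$ this follows from $|1+2\beta s|\le1+2\beta x-x/12$, and for $x\ge1$ by the substitution $s\mapsto1/s$.

All other real factors of $\Delta$ have positive coefficients, and $N\min(\sigma,1/\sigma)\asymp K$. Hence $|J(s)|\le e^{-c_3K}J(x)$ with an absolute $c_3>0$. Fixing a small absolute $\delta$ gives

$$|J(s)|\lesssim l_k\qquad\big(s\in\mathcal D,\ |\log(|s|/\sigma)|\le2\delta\big).\tag{B.4}$$

Since $J=P+Q$, both bounds in (B.3) extend across this region.

Let $\chi$ be a fixed smooth function of $\xi/\sigma$, equal to $1$ for $|\xi|\le\sigma$ and to $0$ for $|\xi|\ge e^\delta\sigma$. At $s=\mathrm i\xi$, put $m=\chi P-(1-\chi)Q$. Then

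$$G_{k\mu}=\frac{m\,s^{N-\mu}}{\Delta}+(1-\chi-\mathbf 1_{\mu\le k})\,s^{k-\mu}.$$

By Cauchy's estimates, $m/l_{k+1}$ satisfies the hypotheses of Lemma 3 up to an absolute factor. So the first term has norm $\lesssim l_{k+1}W(\sigma)=\kappa_k$.

For the second term, put $x=e^{2\delta}\sigma$ if $\mu\le k$, and $x=e^{-2\delta}\sigma$ otherwise. Carlson–Beurling bounds its norm by a constant times

$$(1+|k-\mu|)^{1/2}e^{-\delta|k-\mu|}x^{k-\mu}\lesssim x^{k-\mu}.$$

By (B.1), (B.2) and (B.4),

$$x^{k-\mu}=|J(\mathrm ix)|\,\frac{x^{N-\mu}}{|\Delta(\mathrm ix)|}\lesssim l_k\,a(\sigma)\lesssim l_k\,\sigma W(\sigma)=\kappa_k.$$

Thus $\|G_{k\mu}\|_1\lesssim\kappa_k$, which is (a).

**Proof of (b).** The number $\mathcal L\iota(s)$ is the value at time $0$ of the filter $(s-\mathrm i\xi)^{-1}$ applied to $\iota$. The frequency responses from $w_N$ and $w_0$ to $\iota$ are $1/\Delta(\mathrm i\xi)$ and $(\mathrm i\xi)^N/\Delta(\mathrm i\xi)$.

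In the sector, $|s-\mathrm i\xi|\gtrsim|s|+|\xi|$ and $|W(s)|\asymp W(|s|)$. For $|s|\le2N$, apply Lemma 3 with $\sigma=|s|$. For $|s|>2N$, use $|W(s)|\asymp1/|s|$ and $|\iota|\lesssim1$, which follows from (a) with $k=0$. ∎

## Appendix C. Proof of Lemma 2

All inverse Laplace transforms are bilateral, taken along a vertical line just to the right of the imaginary axis.

For bounded $N$, invert $F=Y/(1+(-1)^Ns^{2N})$. The function $s^NF$ is $O(|s|^{-2})$ at infinity, and its only singularity on the imaginary axis is a simple pole at $0$. The function $Y-F$ is regular on the axis and equals $1/s+O(|s|^{-2})$ at infinity. So both have bounded inverse transforms. Adding a smooth compactly supported function makes all the required derivatives at $0$ positive.

For large $N$, let $f_*$ be the inverse transform of

$$F(s)=\frac{(s+\alpha)(s+N)W(s)}{s^N\,b(-s)}.$$

**Boundedness.** Since $\alpha^3N=1$ and $b(s)b(-s)=1+(-1)^Ms^{2M}$, the transforms of $f_*^{(N)}$ and $y_*-f_*$ are, respectively,

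$$F_1=\frac{(1+s/\alpha)^{3/2}(1+s/N)^{1/2}}{s\,b(-s)},$$

$$F_2=(-1)^Ms^{M-2}F_1=\frac{(1+\alpha/s)^{3/2}(1+N/s)^{1/2}}{s\,b(-1/s)}.$$

Subtract $\alpha e^{\tau(0)s}/(s(s+\alpha))$ from $F_1$, and $1/(s+N)$ from $F_2$. These are transforms of functions bounded by $1$. The differences can be inverted along $s=\mathrm i\xi$, and by symmetry it suffices to consider $\xi>0$.

Outside two intervals, absolute values suffice.

- For $F_1$, the difference is $O(1/\alpha)$ on $[0,\alpha]$, by (A.3). The subtracted term has absolute integral $O(1)$ on $[\alpha,\infty)$. On $[\xi_0,\infty)$ we have $|F_1|\lesssim\sqrt N\max(1,\xi)^{1-M}$, whose integral is $O(1)$.
- For $F_2$, the difference is $O(N/\xi^2)$ on $[N,\infty)$. The subtracted term has absolute integral $O(1)$ on $[0,N]$. On $[0,1/\xi_0]$ we have $|F_2|\lesssim\sqrt N\min(1,\xi)^{M-3}$, whose integral is $O(1)$.

It remains to integrate $F_1e^{\mathrm it\xi}$ over $[\alpha,\xi_0]$ and $F_2e^{\mathrm it\xi}$ over $[1/\xi_0,N]$. Both integrals have phase $\Phi=t\xi+\varphi(\xi)$. Divide each range into octaves $[d,2d]$, the last possibly shorter. Put $\Lambda_d=\sqrt{Nd}$ in the first case and $\Lambda_d=\sqrt{N/d^3}$ in the second.

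On an octave, the amplitude and its total variation are $O(\Lambda_d)$. By (A.4), $|\Phi''|\gtrsim\Lambda_d^2$, and $\Phi''$ has one sign over the whole range. So each octave contributes $O(1)$, by van der Corput's lemma.

Use this bound for the octave where $|\Phi'|$ is least and for its neighbours. On every other octave $|\Phi'|\gtrsim d\Lambda_d^2$, so its contribution is $O(1/(d\Lambda_d))$. These numbers are $(Nd^3)^{-1/2}$ with $d\ge\alpha$, or $(d/N)^{1/2}$ with $d\le N$. Their sums are $O(1)$. Hence $|f_*^{(N)}|+|f_*-y_*|\lesssim1$.

**Derivatives at the origin.** The residue of $W$ at $0$ and its jump across $[-N,-\alpha]$ give

$$W(s)=\int\frac{d\varpi(x)}{s+x},\qquad d\varpi=\sqrt{\frac\alpha N}\,\delta_0+\frac{\mathbf 1_{(\alpha,N)}(x)}{\pi x}\sqrt{\frac{x-\alpha}{N-x}}\,dx.$$

In particular,

$$\varpi([0,x])\gtrsim\sqrt{(x+\alpha)/N}\qquad(0\le x\le N).\tag{C.1}$$

For $x\ge0$ and $-1\le j\le M+1$, define

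$$\psi_j(x)=\frac1{2\pi\mathrm i}\int\frac{s^{-j}\,ds}{(s+x)\,b(-s)}.$$

Close the contour to the left, and note that $1/b(-s)=b(s)+O(s^{2M})$ at $0$. This gives

$$\psi_0=\frac1{b(x)},\qquad\psi_j+x\psi_{j+1}=b_j\quad(-1\le j\le M).\tag{C.2}$$

For $x>0$, put $a_j=x^j\psi_j$ and $t_j=b_jx^j$, so that $a_j+a_{j+1}=t_j$ for $0\le j\le M$. The alternating sum of these equations gives $a_{M+1}=x^{2M}/b(x)$. Hence $a_0\in[0,t_0]$ and $a_{M+1}\in[0,t_M]$.

The sequence $(t_j)$ is unimodal. Before its peak, $a_j\in[0,t_j]$ implies $a_{j+1}\in[0,t_{j+1}]$. After its peak, $a_{j+1}\in[0,t_j]$ implies $a_j\in[0,t_{j-1}]$. Induction from both ends shows that every $a_j$ is nonnegative. Therefore, also at $x=0$ by continuity,

$$0\le\psi_j\le b_j\quad(0\le j\le M),\qquad0\le\psi_{M+1}=\frac{x^{M-1}}{b(x)}\le\frac1{b_1}.\tag{C.3}$$

For $1\le k<N$ and $j=N-k-1$,

$$f_*^{(k)}(0)=\int\phi_k\,d\varpi,\qquad\phi_k=\psi_{j-1}+(N+\alpha)\psi_j+N\alpha\psi_{j+1}.$$

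By (C.3), $0\le\phi_k\le2l_k$ on $[0,N]$. For $j=0$, nonnegativity uses $\psi_{-1}=-x\psi_0$.

For $k\ge2$, (C.2) gives $\phi_k=l_k-x\phi_{k-1}$, so $\phi_k\ge l_k/2$ when $x\le\sigma_k/4$. For $k=1$, it gives $\phi_1\ge N\psi_M\ge N(1-x/b_1)$, so $\phi_1\ge l_1/4$ when $x\le b_1/2\asymp\sigma_1$. By (C.1), $f_*^{(k)}(0)$ is positive and

$$f_*^{(k)}(0)\gtrsim l_k\sqrt{(\sigma_k+\alpha)/N}\ge\kappa_k.$$

Finally, $|f_*(0)|\lesssim1$ and $\kappa_0\le1$. Adding an absolute constant to $f_*$ settles $k=0$ and preserves the other properties. ∎
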